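# Under LPN, all but four types of two-qubit gate sets with SWAP make distribution learning hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output distributions of Clifford circuits can be learned efficiently from samples, while those of universal circuits are cryptographically hard to learn. We locate the boundary for every set of two-qubit gates that contains SWAP and is closed under inverses. Four types of gate sets are learnable: non-entangling sets, monomial sets, sets that fix $|00\rangle$, and sets that are Clifford after a diagonal change of basis. Assuming that learning parity with noise (LPN) over prime fields is hard for polynomial-size quantum circuits, we prove that every other such gate set is hard, for both generative modelling and density modelling. Hardness holds at depth $n^{\Omega(1)}$, except for one family built from controlled phases of irrational angle, where we prove it without a depth bound. Outside this family, and under the same assumption, a gate set is efficiently learnable exactly when its marginal output probabilities are efficiently computable. For statistical query algorithms we obtain an unconditional dichotomy, in which only the first three types are learnable.

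---

A quantum circuit followed by a measurement defines a probability distribution. These distributions underlie proposals for quantum advantage, and they serve as generative models under the name of Born machines. Which of them can be learned from samples depends on the available gates, and one would like to know how this dependence compares with that of classical simulation.

Hinsche *et al.* [1], building on Kearns *et al.* [2], settled the two best-known cases. Clifford distributions are learnable. Distributions of universal circuits are hard to learn with a generator if pseudorandom functions exist, and under LPN one $T$-gate added to a Clifford circuit already makes an evaluator hard to learn. Later work treated matchgate circuits [3] and random circuits [4]. In each case the hard instances are built from gates that are known explicitly. Many gate sets, however, are neither Clifford nor universal. Examples are commuting gates, gates with a symmetry, and Clifford or classical gates in a rotated basis.

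In this letter we classify all inverse-closed sets of two-qubit gates that contain SWAP. Under LPN over prime fields, their output distributions are learnable only if they are all product distributions or all Clifford distributions. The main step is to extract a noisy linear equation from an arbitrary gate set outside these cases. This must be done with every qubit measured, so the workspace may reveal nothing more about the secret.

Ref. [1] closes by asking whether hardness of simulation implies hardness of learning. Specially designed models can be hard to sample and easy to train [5]. For the classes defined by our gate sets, in contrast, the answer under LPN is yes.

The closest earlier classifications concern simulation or synthesis. They cover commuting two-qubit Hamiltonians [6], conjugated Clifford circuits [7], and sets of Clifford or reversible gates [8, 9]. Our proofs do not use them.

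***Setting.*** — A *gate set* $\mathcal G$ is a set of two-qubit unitaries that contains the SWAP gate $S$ and is closed under inverses. Single-qubit gates are included as $V\otimes I$. A circuit $U$ has output distribution $P_U(x)=|\langle x|U|0^n\rangle|^2$. As in Ref. [1], $\mathcal D_{\mathcal G}(n,d)$ contains the output distributions of depth-$d$ nearest-neighbour $\mathcal G$-circuits on a line. We write $\mathcal D_{\mathcal G}$ when the depth is unrestricted. Including $S$ amounts to allowing gates on any pair of qubits.

A class is *efficiently learnable* if some algorithm, given samples from any member $P$, runs in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)$ and with probability $1-\delta$ outputs a representation of a distribution $Q$ with $\mathrm{TV}(P,Q)\le\varepsilon$. The representation is either a *generator*, which efficiently samples from $Q$, or an *evaluator*, which efficiently computes $Q(x)$. Learners and representations may be quantum.

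Our *LPN assumption* says that, for every prime $p$ and every constant noise rate, noisy random linear equations over $\mathbb F_p$ look uniform to polynomial-size quantum circuits (Appendix A). Each gate set uses only one prime.

We call $\mathcal G$ *elementary* if it is of one of the following types:

1. Every gate has the form $V\otimes V'$ or $S(V\otimes V')$.
2. Every gate is monomial, that is, it permutes the computational basis up to phases.
3. Every gate has $|00\rangle$ as an eigenvector.
4. For some diagonal single-qubit unitary $D$, every $(D\otimes D)U(D\otimes D)^\dagger$ with $U\in\mathcal G$ is Clifford up to a phase.

One further family affects our depth bounds. For a unit vector $\mathbf n$, let $\sigma_{\mathbf n}=\mathbf n\cdot(X,Y,Z)$ and $E_{\mathbf n}=(I-\sigma_{\mathbf n})/2$. A gate is *controlled*, with *angle* $\varphi$ and *axes* $\mathbf n,\mathbf m$, if it has the form
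$$U=(V\otimes V')\exp(i\varphi E_{\mathbf n}\otimes E_{\mathbf m}).\tag{1}$$
We say that $\mathcal G$ is *of controlled type* if $U$ or $SU$ is controlled for every $U$ in the generated group $\langle\mathcal G\rangle\subseteq \mathrm U(4)$. It is *incommensurate* if, in addition, one of these angles is an irrational multiple of $\pi$. An example is $\{S,e^{\pm i\theta X\otimes X}\}$ with $\theta/\pi$ irrational.

***The dichotomy.*** — Our main result is the following.

**Theorem 1.** *Let $\mathcal G$ be a gate set.*

*(a) If $\mathcal G$ is elementary, then $\mathcal D_{\mathcal G}$ is efficiently learnable with respect to generators and evaluators.*

*(b) Otherwise, under the LPN assumption, $\mathcal D_{\mathcal G}$ is not efficiently learnable with respect to either. Unless $\mathcal G$ is incommensurate, this already holds for $\mathcal D_{\mathcal G}(n,n^\gamma)$, for every constant $\gamma>0$.*

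Part (a) follows from the Clifford learner of Ref. [1] and the learnability of product distributions. Part (b) combines the next two theorems.

***Noisy linear equations from arbitrary gates.*** — A *channel* is a family $W=(W_b)_{b\in\mathbb F_p}$ of distributions on a fixed finite set. It is *informative* if they are not all equal. It is *noisy* if it is informative and all $W_b$ have the same support. For $s\in\mathbb F_p^N$, let $Z_s$ be the law of $(y,o)$, where $y\in\mathbb F_p^N$ is uniform and $o\sim W_{s\cdot y}$.

Distributions $(P_s)$ on $\mathrm{poly}(N)$ bits *carry* $W$ if there are polynomial-size randomized classical circuits $\mathtt{Enc}$ and $\mathtt{Dec}$, independent of $s$, with
$$\mathrm{TV}(\mathtt{Enc}(Z_s),P_s)\le2^{-\Omega(N)},\qquad \mathrm{TV}(\mathtt{Dec}(P_s),Z_s)\le2^{-\Omega(N)}.$$
An inverse-polynomial error would not suffice, since the learner could take enough samples to see it.

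**Theorem 2.** *If $\mathcal G$ is not elementary, then there are $\mathcal G$-circuits whose output distributions carry a noisy channel. If $\mathcal G$ is of none of the types 1–3, there are such circuits carrying an informative channel. Unless $\mathcal G$ is incommensurate, the circuits have size $\mathrm{poly}(N)$.*

*Proof (sketch):* If the gates generate finite groups on all numbers of qubits, an integrality argument shows that $\mathcal G$ is of controlled type. Otherwise there is a Lie algebra, and we antisymmetrize one of its elements over four qubits. Unless $\mathcal G$ is again of controlled type, this yields an exact controlled phase between two blocks of qubits. In both cases, controlled phases let us compute linear forms and read them with a small detector. A noisy detector exists unless $\mathcal G$ is elementary. $\square$

***Hardness of learning generators.*** — For evaluators, hardness of noisy parities goes back to Ref. [2]. Generators are more delicate, because a generator cannot be asked to label a chosen point. The arguments in Refs. [1, 2] use pseudorandom functions, which our restricted gates need not be able to compute. We therefore work directly with LPN.

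**Theorem 3.** *Under the LPN assumption, distributions that carry a noisy channel are not efficiently learnable with respect to generators or evaluators.*

*Proof (sketch):* A learned generator produces a new equation correlated with the secret. Regard this correlation as a function of the quality of the training data. Hiding many secrets in one data set shows that all its finite differences are almost nonnegative. Since the new equation is not a short combination of old ones, the function also vanishes to high order at zero. Together these facts force it to be small. $\square$

***Learnability and simulatability.*** — Call $\mathcal G$ *strongly simulatable* if marginal output probabilities of $\mathcal G$-circuits can be computed classically to $k$ bits in time polynomial in $k$ and the circuit size. Gate entries are supplied to the required precision.

**Corollary 4.** *Under the LPN assumption, if $\mathcal G$ is not incommensurate, then $\mathcal D_{\mathcal G}(n,n)$ is efficiently learnable, with respect to either representation, if and only if $\mathcal G$ is strongly simulatable.*

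Ref. [1] separates the two notions by limiting the number of $T$-gates. Corollary 4 shows that this separation disappears once every gate may be used freely.

***Learning with statistical queries.*** — A statistical query returns the mean of a chosen $[-1,1]$-valued function up to a tolerance $\tau$. In this model we need no assumption.

**Theorem 5.** *The class $\mathcal D_{\mathcal G}$ is learnable from polynomially many statistical queries of inverse-polynomial tolerance if and only if $\mathcal G$ is of type 1, 2 or 3. Otherwise $2^{n^{\Omega(1)}}$ such queries are needed, already at depth $n^\gamma$ for any $\gamma>0$ unless $\mathcal G$ is incommensurate.*

***Conclusions.*** — Under LPN, estimating one-bit marginals and Gaussian elimination account for every learnable two-qubit gate set with SWAP and inverses. Several cases remain outside our results. For incommensurate sets, our circuits have polynomial size only if one fixed four-qubit limit of $\mathcal G$-circuits counts as a gate. We do not prove hardness at polynomial depth over $\mathcal G$ itself. Odd primes enter only for sets of controlled type with an angle of odd order, and we do not know whether binary LPN suffices there. Finally, we do not treat gates on more than two qubits, or circuits on a line without SWAP. The latter include free fermions, whose number-conserving case is left open in Ref. [3].

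## Appendix A: Preliminaries

An *LPN sample of quality* $\rho$ with secret $s\in\mathbb F_p^N$ is a pair $(y,b)$ with $y$ uniform. With probability $\rho$ we set $b=s\cdot y$, and otherwise $b$ is uniform.

**LPN assumption.** *For every prime $p$ and constant $\rho\in(0,1)$, polynomial-size quantum circuits have negligible advantage in distinguishing polynomially many LPN samples with a uniform secret from uniform pairs.*

Security against classical circuits suffices when the learner and its output are classical. Since the circuits are non-uniform, our reductions may contain real constants to polynomially many bits. We write $\omega=e^{2\pi i/p}$ and use three standard facts.

**Canonical form** [10]. Up to single-qubit gates on both sides, every two-qubit gate equals $\exp(i\sum_{a=1}^3c_a\sigma_a\otimes\sigma_a)$. Up to a phase, $S$ is this gate with all $c_a=\pi/4$.

**The isomorphism $\mathfrak{su}(4)\cong\mathfrak{so}(6)$.** A two-qubit gate $U$ acts on $\mathbb R^6=V_1\oplus V_2$ by a rotation $O_U$, defined up to sign. Single-qubit gates act on $V_1$ and $V_2$ by their Bloch rotations. The gate $\exp(i\theta\sigma_{\mathbf n}\otimes\sigma_{\mathbf m})$ rotates the plane spanned by $(\mathbf n,0)$ and $(0,\mathbf m)$ through $2\theta$. Thus $S$ exchanges $V_1$ and $V_2$, and the fifteen Pauli operators correspond to the fifteen coordinate planes. In particular, $U$ is Clifford if $O_U$ is a signed permutation matrix.

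**Solovay–Kitaev theorem** [11]. Given a dense subgroup of a compact connected semisimple Lie group, there is a finite inverse-closed subset of it whose words of length $\mathrm{polylog}(1/\epsilon)$ approximate every group element to within $\epsilon$.

## Appendix B: Useful reductions

A *block* is a constant number of qubits, initially in the all-zero state $|0\rangle$, together with a projector $E$. Its *weight* is $\langle0|E|0\rangle$. Let $\Pi$ be the projector onto the two-dimensional space of total spin zero on four qubits.

**Lemma 6** (Activating a projector). *Suppose that $\mathcal G$ is not of type 2 or 3, and let $E\ne0,I$ be a projector on $k$ qubits. For some $\mathcal G$-circuit $C$, the projector $C^\dagger(E\otimes I)C$ has weight in $(0,1)$. For $E=\Pi$, the weight can be taken in $(0,1/3]$.*

*Proof:* Let $\Sigma$ be the set of single-qubit reduced states of outputs of $\mathcal G$-circuits. Every tensor product of members of $\Sigma$ is a reduced state of such an output. If $\Sigma=\{|0\rangle\}$, then $\mathcal G$ is of type 3. If $\Sigma=\{|0\rangle,|1\rangle\}$, it is of type 2. So $\Sigma$ contains either a mixed state $\varrho$ or two distinct non-orthogonal pure states $\alpha,\beta$.

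In the first case $\varrho^{\otimes k}$ has full rank, so it gives $E$ an expectation in $(0,1)$. In the second, the $k$-fold products of $\alpha$ and $\beta$ are pairwise non-orthogonal and span the space. They cannot all be eigenvectors of $E$.

For the last claim, use $g^{\otimes4}\Pi=(\det g)^2\Pi$ for $2\times2$ matrices $g$. This gives $\mathrm{tr}(\Pi\varrho^{\otimes4})=2(\det\varrho)^2\in(0,1/8]$. By permutation symmetry, $\langle0011|\Pi|0011\rangle=2/6$. Hence the expectation in $\alpha\otimes\alpha\otimes\beta\otimes\beta$ is $|\det(\alpha,\beta)|^4/3\in(0,1/3]$. $\square$

A *coupling* is a gate $\exp(i\varphi E\otimes F)$ between a *source* block of weight $q\in(0,1)$ and a *probe* block of weight $q'\in(0,1)$, where $\varphi/2\pi$ is rational and not an integer. Fix a prime $p$ dividing the order of $e^{i\varphi}$. Then $\omega^{E\otimes F}$ is a power of the coupling.

A *detector* consists of constantly many qubits that include a probe. On input $b\in\mathbb F_p$, we apply $\omega^{bF}$ to the probe, run a fixed circuit on the detector, and measure. This defines a channel.

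**Lemma 7** (Coupling reduction). *Fix a coupling.*

*(a) A bare probe is an informative detector. Unless $e^{i\varphi}=-1$ and $q=1/2$, a noisy detector can be built from the coupling.*

*(b) For every detector, its channel is carried by polynomial-size circuits made from the coupling, its inverse, and the detector's fixed circuit.*

*Proof:* (a) Give the probe $K$ private sources, each coupled to it at angle $\psi$, and put $\lambda=1-q+qe^{i\psi}$. The state before measurement is
$$(I-F)|0\rangle\otimes|0\rangle^{\otimes K}+\omega^bF|0\rangle\otimes(e^{i\psi E}|0\rangle)^{\otimes K}.$$
If some source has a nonzero outcome, only the second term contributes, and the probability is independent of $b$. If all sources give zero and the probe gives $x$, the probability is
$$|1-q'+q'\omega^b\lambda^K|^2\quad(x=0),\qquad |\langle x|F|0\rangle|^2\,|1-\omega^b\lambda^K|^2\quad(x\ne0).\tag{2}$$
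The outcome law therefore determines $\mathrm{Re}(\omega^b\lambda^K)$. In particular, $K=0$ is informative.

For a noisy detector take $\psi=\varphi$, so that $0<|\lambda|<1$. Choose $K\ge1$ with $q'|\lambda|^K<1-q'$. Doubling $K$ if necessary, assume $\mathrm{Re}\,\lambda^K\ne0$. By (2), the support is independent of $b$, while the law is not.

(b) A *monitor* is a pair of detectors with the same input: a bare probe, and one with $K=1$ and $\psi=2\pi/p$. Its outcome law determines $b$. For $p=2$ the bare probe suffices. For odd $p$ the number $\lambda$ is not real, so $\mathrm{Re}\,\omega^b$ and $\mathrm{Re}(\omega^b\lambda)$ determine $\omega^b$. Writing $|m_b\rangle$ for the monitor's state, there is thus a constant $\kappa<1$ with
$$\sum_x|\langle x|m_b\rangle\langle x|m_{b'}\rangle|\le\kappa\qquad(b\ne b').$$

The circuit has $N$ registers, each with $N$ positive and $N$ negative sources. Let $y_i$ be the sum of the positive projectors of register $i$ minus the sum of its negative projectors, modulo $p$. The projector onto $y_i=t$ is
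$$Y_t=\frac1p\sum_{c\in\mathbb F_p}\omega^{-ct}(\omega^{cE})^{\otimes N}\otimes(\omega^{-cE})^{\otimes N}.\tag{3}$$
Since $|1-q+q\omega^c|<1$ for $c\neq0$, we have $\|Y_t|0\rangle\|^2=1/p\pm2^{-\Omega(N)}$.

A probe *reads* $s\cdot y$ if, for each $i$, it is coupled by $\omega^{s_iE\otimes F}$ to the positive sources of register $i$ and by the inverse gate to the negative ones. Let $N$ monitors read each $y_i$, and let the given detector read $s\cdot y$. Write $|d_b\rangle$ for that detector's final state, and put $A_t(x)=\langle x|(Y_t|0\rangle\otimes|m_t\rangle^{\otimes N})$. The outcome $(x_1,\dots,x_N,o)$ has amplitude
$$\sum_{y\in\mathbb F_p^N}\langle o|d_{s\cdot y}\rangle\prod_iA_{y_i}(x_i).$$
For $t\ne t'$ we have $\sum_x|A_t(x)A_{t'}(x)|\le\kappa^N$. Summed over all outcomes, the cross terms in the squared amplitude therefore have absolute value at most $(1+p^2\kappa^N)^N-1=2^{-\Omega(N)}$.

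Up to error $2^{-\Omega(N)}$, the output is thus obtained by drawing $(y,o)\sim Z_s$ and then each $x_i$ with probability proportional to $|A_{y_i}(x_i)|^2$. This defines $\mathtt{Enc}$. It is efficient because (3) is a sum of $p$ product operators. The map $\mathtt{Dec}$ keeps $o$ and estimates each $y_i$ by maximum likelihood from its $N$ monitors, with error probability $2^{-\Omega(N)}$. $\square$

Gates of the form (1) will supply couplings only between differences of projectors. The next lemma shows that these suffice.

**Lemma 8** (Reference reduction). *Let all blocks have the same projector $E$, of weight $q\in(0,1)$, and let $\varphi/\pi$ be rational and not an integer. Polynomial-size circuits made from $\exp(\pm i\varphi(E_1-E_3)(E_2-E_4))$ carry a noisy channel.*

*Proof:* Add a reference block $0$ and two dummy blocks $d,d'$, and put $R_i=E_i-E_0$. The identity
$$(E_i-E_0)(E_j-E_d)+(E_i-E_{d'})(E_d-E_0)=R_iR_j-R_dR_{d'}$$
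implements $\exp(i\varphi(R_iR_j-R_dR_{d'}))$. Use this gate in place of each coupling in Lemma 7, with the noisy detector from part (a). Also add $N$ *marker* pairs of blocks, each coupled once. The gates that depend on $s$ occur with equally many inverses, so the total phase on the dummy pair is independent of $s$.

On the branch $E_0=0$ we obtain the circuit of Lemma 7, together with independent markers and dummies. On the branch $E_0=1$ we obtain the same circuit with $I-E$ in place of $E$. Choose $K$ so that the detector's support is independent of $b$ on both branches, and the detector is informative on the first. Let $\Psi,\Psi'$ be the amplitudes of the two branches. With reference outcome $x_0$, the total amplitude is
$$\langle x_0|(I-E)|0\rangle\,\Psi(x)+\langle x_0|E|0\rangle\,\Psi'(x).$$

Suppose that $q=1/2$. Exchanging $E$ and $I-E$ preserves a block's amplitude for outcome zero and negates all its other amplitudes. So $\Psi'(x)=(-1)^{\ell(x)}\Psi(x)$, where $\ell(x)$ counts the blocks with nonzero outcome. Hence $x$ has law $|\Psi|^2$, and the law of $x_0$ given $x$ depends only on the parity of $\ell(x)$. The circuits carry the channel of the first branch.

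Suppose that $q\ne1/2$. On the first branch, a marker pair gives the all-zero outcome with probability $1-q^2(1-q^2)|1-e^{i\varphi}|^2$. This value changes under $q\mapsto1-q$. The markers therefore identify the branch with error $2^{-\Omega(N)}$, and the cross term between branches has total size $2^{-\Omega(N)}$. The circuits carry the channel that picks a branch with probabilities $1-q$ and $q$, and reports it together with the detector's outcome. This channel is noisy. $\square$

## Appendix C: Proof of Theorem 2

Let $\Gamma_n$ be the closure of the group of $\mathcal G$-circuits on $n$ qubits, with global phases included. We first treat the case in which these groups are finite modulo phases. The last step of the integrality argument is the classical trace inequality for totally positive algebraic integers.

**Lemma 9.** *If every $\Gamma_n$ is finite modulo phases, then $\mathcal G$ is of controlled type.*

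*Proof:* Take $U\in\langle\mathcal G\rangle$, rescaled to have determinant one. Then $U$ and the swaps generate a finite group on any number of qubits. Let $A$ and $B$ be two pairs of qubits, each in a singlet, and apply $U$ to one qubit of each pair. Write the Schmidt decomposition of the result as $|\Psi\rangle=\sum_{\mu=0}^3\sqrt{p_\mu}|\mu\rangle_A|\mu\rangle_B$. With $S_A,S_B$ the swaps within the pairs,
$$4|\Psi\rangle\langle\Psi|=U(I-S_A)(I-S_B)U^{-1}.$$

Take $K$ pairs $B_1,\dots,B_K$, and sum the right-hand side over $B=B_k$. The sum is an element of the integral group ring of a finite group. In the regular representation it is a positive semidefinite integer matrix. Its eigenvalues in any representation are therefore algebraic integers whose Galois conjugates are all nonnegative.

The nonzero vector $\sum_k|\Psi\rangle_{AB_k}\otimes|\mu\rangle^{\otimes(K-1)}$ is an eigenvector, with eigenvalue $4+4(K-1)p_\mu$. Taking $K=2$ shows that $4p_\mu$ is an algebraic integer. Letting $K\to\infty$ shows that its conjugates are nonnegative.

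Since $\sum_\mu4p_\mu=4$, the AM–GM inequality places every conjugate of $\prod_\mu4p_\mu$ in $[0,1]$. A nonzero algebraic integer has norm of modulus at least one, so this product is $0$ or $1$. Hence some $p_\mu$ vanishes, or all equal $1/4$.

Expand the canonical form of $U$ as $\sum_\mu u_\mu\sigma_\mu\otimes\sigma_\mu$. Then $p_\mu=|u_\mu|^2$, and for $\{a,b,c\}=\{1,2,3\}$,
$$u_0=\prod_{j}\cos c_j+i\prod_j\sin c_j,\qquad p_0+p_c=\tfrac12(1+\cos2c_a\cos2c_b).$$
If some $p_\mu$ vanishes, multiply by $\sigma_\mu\otimes\sigma_\mu$ to arrange $u_0=0$. Then two of the $c_j$ lie in $\frac\pi2\mathbb Z$, so $U$ is controlled. If all $p_\mu$ equal $1/4$, two of the $c_j$ lie in $\frac\pi4+\frac\pi2\mathbb Z$, so $SU$ is controlled. $\square$

**Lemma 10.** *If $\mathcal G$ is not of controlled type, there is a projector $F\ne0,I$ such that $\exp(i\pi\Pi\otimes F)$ is approximated to error $\epsilon$, up to a phase, by $\mathcal G$-circuits of size $\mathrm{polylog}(1/\epsilon)$.*

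*Proof:* Let $\mathfrak g$ be the union of the Lie algebras of the $\Gamma_n$, written as Hermitian operators. It is invariant under conjugation by circuits, including qubit permutations. By Lemma 9 it contains a non-scalar element.

Call $T\in(\mathbb R^3)^{\otimes k}$ a *top tensor* if, for some $H\in\mathfrak g$ whose Pauli terms all have weight at most $k$, it lists the coefficients of the terms supported exactly on qubits $1,\dots,k$. Top tensors are closed under permuting their legs.

For $i=1,\dots,k$ in turn, subtract from $H$ its conjugate by the swap of $i$ with a fresh qubit $i'$. We call this *differencing* at $i$. It removes every term that acts trivially on $i$. Therefore
$$T(D^1,\dots,D^k):=\sum T_{a_1\dots a_k}D^1_{a_1}\cdots D^k_{a_k}\in\mathfrak g,\qquad D^i_a=\sigma^i_a-\sigma^{i'}_a.\tag{4}$$
Take the commutator of two such elements that share exactly one pair of qubits. Since $[D_a,D_b]=2i\sum_c\epsilon_{abc}(\sigma_c+\sigma'_c)$, it has top tensor proportional to $T\times T'$, the tensor obtained by merging one leg of each with the cross product.

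Let $\mathcal L\subseteq\mathbb R^3$ be spanned by the vectors obtained from top tensors with $k\ge2$ by contracting all but one leg with arbitrary vectors. We will use the following observation twice. If a two-qubit gate $U$ conjugates some single-qubit operator $\sigma_{\mathbf n}$ to a single-qubit operator, then $U$ or $SU$ is controlled. Indeed, after a possible swap and a single-qubit gate, it commutes with $\sigma_{\mathbf n}$.

*Suppose that $\mathcal L=0$.* Then all terms of all elements of $\mathfrak g$ have weight at most one, and $\sigma^1_{\mathbf n}-\sigma^{1'}_{\mathbf n}\in\mathfrak g$ for some $\mathbf n$. Conjugate by $U\in\langle\mathcal G\rangle$ acting on qubit $1$ and a fresh qubit $0$. The traceless involution $U\sigma^1_{\mathbf n}U^\dagger$ is a sum of single-qubit terms. Squaring it shows that it acts on only one qubit. So $\mathcal G$ is of controlled type, a contradiction.

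*Suppose that $\mathcal L=\mathbb R\mathbf n$.* Then $M=D^1_{\mathbf n}\cdots D^k_{\mathbf n}\in\mathfrak g$ for some $k\ge2$. If $H\in\mathfrak g$ shares only qubit $1$ with $M$, then
$$i[M,H]=i[\sigma^1_{\mathbf n},H]\,D^2_{\mathbf n}\cdots D^k_{\mathbf n}.$$
Every term here has weight at least two, and its leg at qubit $1$ is perpendicular to $\mathbf n$. By the definition of $\mathcal L$, the commutator vanishes. Thus $\mathfrak g$ commutes with every $\sigma^i_{\mathbf n}$.

Apply this to the conjugates of $M$ by $U\in\langle\mathcal G\rangle$. It shows that $U\sigma^0_{\mathbf n}U^\dagger$ and $U\sigma^1_{\mathbf n}U^\dagger$ lie in $\{\pm\sigma^0_{\mathbf n},\pm\sigma^1_{\mathbf n},\pm\sigma^0_{\mathbf n}\sigma^1_{\mathbf n}\}$. They are orthogonal, so one acts on a single qubit. Again $\mathcal G$ is of controlled type, a contradiction.

*Hence $\dim\mathcal L\ge2$.* Let $\mathcal C_j$ be the span of all contractions of top tensors down to $j$ legs. These spaces are closed under $\times$, so $\mathcal C_1=\mathbb R^3$. The nonzero space $\mathcal C_2$ is then invariant under independent rotations of its two legs, and so equals $\mathbb R^3\otimes\mathbb R^3$. Two further cross products give all tensors with four legs. Consequently, some commutator $H$ of elements (4) has a top tensor with $k\ge4$ legs whose antisymmetrization over three legs is nonzero. Label these legs $1,2,3$.

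Difference $H$ at $4,\dots,k$, and antisymmetrize over the permutations of qubits $0,1,2,3$, where $0$ is fresh. A surviving term must act on all of $4,\dots,k$ and on three of $0,1,2,3$. Only the top tensor survives, and we obtain
$$\Omega\otimes B\in i[\mathfrak g,\mathfrak g].$$
Here $\Omega$ is the antisymmetrization of $I\otimes X\otimes Y\otimes Z$, and $B=T''(D^4,\dots,D^k)$ for some $T''\ne0$. Each $D^i_a$ maps the triplet space of its pair into the singlet space. So $B$ maps a space of dimension $3^{k-3}$ into one of dimension one, and has a kernel.

The operator $\Omega$ commutes with every $V^{\otimes4}$, because Bloch rotations have determinant one. It also anticommutes with transpositions. By Schur–Weyl duality, it is supported on those representations of the symmetric group that are isomorphic to their sign twist. Among the shapes $(4)$, $(3,1)$ and $(2,2)$, only the last qualifies, and its space is the range of $\Pi$. By Schur's lemma we can rescale so that $\Omega^2=\Pi$.

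The eigenvalues of $B$ generate a nonzero free abelian group. Choose a nontrivial homomorphism $\chi$ from it to $\{\pm1\}$. By Kronecker's approximation theorem, $\chi(\Omega\otimes B)$ is a limit of gates $e^{it\Omega\otimes B}$. Since $\chi(-\beta)=\chi(\beta)$, it equals $I-2\Pi\otimes F$, where $F=(I-\chi(B))/2$. We have $F\ne0$ because $\chi$ is nontrivial, and $F\ne I$ because $B$ has a kernel.

For a fixed $n$, this gate lies in the commutator subgroup of the identity component of $\Gamma_n$. That subgroup is compact, connected and semisimple. Commutators of circuits in the identity component generate a dense subgroup of it, so the Solovay–Kitaev theorem applies. $\square$

For sets of controlled type, the group structure constrains the axes. We identify an axis with its negative.

**Lemma 11.** *Let $\mathcal G$ be of controlled type.*

*(a) If a controlled gate in $\langle\mathcal G\rangle$ has angle outside $\pi\mathbb Z$, its two axes coincide.*

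*(b) Suppose that all angles lie in $\pi\mathbb Z$, and let $\mathcal X$ be the set of axes of controlled gates in $\langle\mathcal G\rangle$ with $e^{i\varphi}=-1$. These axes are mutually orthogonal. If $|\mathcal X|\ge2$, every gate is Clifford in the Bloch frame that they determine. If $\mathcal X=\{\mathbf n\}$, every gate permutes $\{\pm\sigma^1_{\mathbf n},\pm\sigma^2_{\mathbf n}\}$ under conjugation.*

*Proof:* For the gate (1),
$$O_U^{-1}V_1=(\mathbf n^\perp,0)\oplus\mathbb R\,\big(\cos\tfrac\varphi2\,\mathbf n,\ \pm\sin\tfrac\varphi2\,\mathbf m\big).\tag{5}$$
The orbit of $V_1$ under $\langle\mathcal G\rangle$ consists of these subspaces and their orthogonal complements. Each meets $V_1$ or $V_1^\perp$ in dimension at least two. By transitivity, for any $V,V'$ in the orbit, $V$ meets $V'$ or $V'^\perp$ in dimension at least two.

(a) Let $V,V'$ be the subspaces (5) for $U$ and $SUS$, and suppose that $\mathbf n\ne\pm\mathbf m$. Second components of vectors in $V$ are parallel to $\mathbf m$, and those in $V'$ are parallel to $\mathbf n$. Since $\sin\frac\varphi2\ne0$, the intersection $V\cap V'$ is the line $(\mathbf n^\perp\cap\mathbf m^\perp,0)$. Also, $V\cap V'^\perp$ lies in the span of $(\mathbf m,0)$ and $(0,\mathbf m)$. It omits $(0,\mathbf m)$ because $\cos\frac\varphi2\ne0$. Both intersections have dimension at most one, a contradiction.

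(b) Now the projector onto (5) commutes with the projector onto $V_1$. By transitivity, all projectors in the orbit commute. Restricting them to $V_1$ shows that distinct axes are orthogonal. The group permutes the joint eigenspaces. If $|\mathcal X|\ge2$, these are the six coordinate lines of a common frame, so every $O_U$ is a signed permutation. If $\mathcal X=\{\mathbf n\}$, the only two-dimensional ones are $(\mathbf n^\perp,0)$ and $(0,\mathbf n^\perp)$, which correspond to $\sigma^1_{\mathbf n}$ and $\sigma^2_{\mathbf n}$. $\square$

*Proof of Theorem 2:* Assume that $\mathcal G$ is of none of the types 1–3. Swaps let us apply gates to any qubits at polynomial cost. For a controlled gate $U$, the single-qubit factors cancel in
$$(U_{14}U_{32})^{-1}U_{12}U_{34}=\exp\!\big(i\varphi(E^1_{\mathbf n}-E^3_{\mathbf n})(E^2_{\mathbf m}-E^4_{\mathbf m})\big).\tag{6}$$

*Case 1: $\mathcal G$ is not of controlled type.* Lemmas 10 and 6 give a coupling with $\varphi=\pi$ and $q\le1/3$. Lemma 7 gives circuits that carry a noisy channel. Approximating each coupling to exponentially small error takes polynomially many gates.

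*Case 2: $\mathcal G$ is of controlled type, and some angle is outside $\pi\mathbb Z$.* By Lemma 11(a) we may take $\mathbf m=\mathbf n$ in (6), changing the sign of $\varphi$ if necessary. Activate $E_{\mathbf n}$ by Lemma 6. If $\varphi/\pi$ is rational, Lemma 8 applies. Otherwise $\mathcal G$ is incommensurate, and powers of (6) approximate the same gate with $\varphi=\pi/2$ arbitrarily well. Apply Lemma 8 to that gate. This is the only place where the size bound is lost.

*Case 3: $\mathcal G$ is of controlled type, and all angles lie in $\pi\mathbb Z$.* The set $\mathcal X$ is nonempty because $\mathcal G$ is not of type 1. At $\varphi=\pi$, the gate (6) equals $\exp(i\pi E\otimes F)$, where
$$E=(I-\sigma_{\mathbf n}\otimes\sigma_{\mathbf n})/2,\qquad F=(I-\sigma_{\mathbf m}\otimes\sigma_{\mathbf m})/2.$$
Lemmas 6 and 7 give an informative channel. It remains to find a noisy one, or to show that $\mathcal G$ is of type 4.

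Let $\mathbf z$ be the computational axis. If some axis has $0<|\mathbf n\cdot\mathbf z|<1$, then $E$ already has weight $(1-(\mathbf n\cdot\mathbf z)^2)/2\in(0,1/2)$. Activate $F$ and apply Lemma 7.

Otherwise every axis is parallel or perpendicular to $\mathbf z$. If $|\mathcal X|\ge2$, the frame of Lemma 11(b) contains $\mathbf z$, so $\mathcal G$ is of type 4. If $\mathcal X=\{\mathbf z\}$, it is of type 2, which we excluded.

This leaves $\mathcal X=\{\mathbf n\}$ with $\mathbf n\perp\mathbf z$, where $E=F$ has weight $1/2$. Change basis so that $\sigma_{\mathbf n}=Z$, the input is $|+\rangle$, and the measurement is in the $X$ basis. Up to a swap and a phase, every $U\in\langle\mathcal G\rangle$ is a product of $X$ flips and a diagonal gate with entries
$$e^{i(\alpha u+\beta v+\varphi uv)},\qquad u,v\in\{0,1\},\quad\varphi\in\{0,\pi\}.$$
Form a detector with a probe on qubits $1,3$ and fixed circuit $U_{12}U_{34}$. It measures two independent copies of $U(Z^b\otimes I)|{+}{+}\rangle$.

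- If $\varphi=0$, each copy is a product state with $\langle X_1\rangle=\pm(-1)^b\cos\alpha$, and its second qubit is independent of $b$.
- If $\varphi=\pi$, then $\langle X_1\rangle=\langle X_2\rangle=0$ and $\langle X_1X_2\rangle=\pm(-1)^b\sin\alpha\sin\beta$.

If one of the $b$-dependent expectations has modulus in $(0,1)$ for some $U$, the detector is noisy and Lemma 7(b) applies. Suppose that this never happens. Then every gate with $\varphi=0$ has $\alpha,\beta\in\frac\pi2\mathbb Z$, where we use $SUS$ for $\beta$. Every gate with $\varphi=\pi$ has at least one of $\alpha,\beta$ in $\frac\pi2\mathbb Z$. For such a gate, $U^{-1}SUS$ has angle zero, and its first phase parameter is $\beta\pm\alpha$ modulo $\pi$. So both $\alpha$ and $\beta$ lie in $\frac\pi2\mathbb Z$. All gates are then Clifford in the frame containing $\mathbf n$ and $\mathbf z$, and $\mathcal G$ is of type 4. $\square$

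## Appendix D: Proof of Theorem 3

In this appendix $n=N+1$. Put $g(0)=1$ and $g(t)=-1/(p-1)$ for $t\neq0$, so that $g(t)$ is the average of $\omega^{ct}$ over $c\ne0$. For nonzero $a\in\mathbb F_p^n$, let $D_{a,x}$ be uniform on $a^\perp$ with probability $x$, and uniform on $\mathbb F_p^n$ otherwise. Its density relative to the uniform law is $1+x(p-1)g(a\cdot w)$.

The next lemma adapts an idea of Schoenberg and Rudin [12, 13]: functions that preserve positive definiteness are absolutely monotone. Its last step is a discrete form of Bernstein's remainder estimate [14]. Reductions for LPN with dependent noise, related to its second step, appear in Ref. [15].

**Lemma 12** (No fresh equations). *Assume LPN. Fix $\rho\in(0,1)$ and an integer $J\ge1$, and put $\rho_1=(1+\rho)/2$. Let a polynomial-size circuit $\mathcal A$ take $m$ vectors and output either $\bot$ or a vector $w$ outside the span of any $J$ of them. Define*
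$$f(x)=\mathbf E\,g(a\cdot w),$$
*where $a\neq0$ is uniform, the inputs are drawn from $D_{a,x}$, and $\bot$ contributes zero. Then*
$$-o(1)\le f(\rho)\le(\rho/\rho_1)^J+o(1).$$

*Proof:* Multiply the output by a random nonzero scalar. This preserves $f$ and ensures $\mathbf E\,\omega^{a\cdot w}=\mathbf E\,g(a\cdot w)$ for any inputs.

*Step 1: $f$ is flat at zero.* With uniform inputs $w_i$,
$$f(x)=\mathbf E\Big[g(a\cdot w)\prod_{i=1}^m\big(1+x(p-1)g(a\cdot w_i)\big)\Big].$$
The coefficient of $x^l$ has modulus at most $(pm)^l$. For $l\le J$, expand $g$ in characters. By the condition on $w$, only characters $\omega^{a\cdot v}$ with $v\ne0$ occur, and each averages over $a$ to $-1/(p^n-1)$. Hence
$$|f(x)|\le2(pmx)^{J+1}+\frac2{p^n-1}\qquad\text{for }0\le x\le\frac1{2pm}.\tag{7}$$

*Step 2: hiding many secrets.* Put $j=J+1$ and $k=\lfloor n/2\rfloor$. Fix an even constant $d$, and let $\theta=\rho_1^{1/d}$. Take $x,h\ge0$ with $x+jh\le\rho_1$. Given $u_1,\dots,u_k\in\mathbb F_p^j$, draw $e\in\mathbb F_p^k$ as follows.

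- With probability $x/\rho_1$, set $e=0$.
- For each $l\le j$, with probability $h/\rho_1$, set $e_i=\xi\,(u_i)_l$ for all $i$, using one uniform $\xi\in\mathbb F_p$.
- Otherwise take $e$ uniform.

Then replace each coordinate independently by a uniform value with probability $1-\theta$.

Choose a uniform $k\times n$ matrix $A$ of rank $k$. To form each input of $\mathcal A$, draw a fresh $e$ and a uniform vector $w'$ with $Aw'=e$. For $c\in\mathbb F_p^k$ of Hamming weight $d$, put $a=A^{\mathsf T}c$ and $u(c)=\sum_ic_iu_i$. Let $z(c)$ count the zero coordinates of $u(c)$. Then $c\cdot e$ is a mixture of the constant zero, with weight $x+hz(c)$, and a uniform value. We claim that, for fixed $u$ and $c$,
$$\mathbf E\,\omega^{c\cdot Aw}=f(x+hz(c))\pm\mathrm{negl}(n).\tag{8}$$

Pick $i_0$ with $c_{i_0}\ne0$, and use the coordinates $e'=(c\cdot e,(e_i)_{i\ne i_0})$. The corresponding linear forms $a_1=a,a_2,\dots,a_k$ are a uniform linearly independent tuple. Changing one $e'_l$ with $l\ge2$ changes at most two coordinates of $e$. This multiplies the probability by at least $\eta=((1-\theta)/p)^2$. Thus the law of $e'_l$ given $e'_{<l}$ has the form $(1-\eta)\nu+\eta\,\mathrm{Unif}$. The law $\nu$ is efficiently computable by dynamic programming, because $e$ follows a mixture of constantly many product distributions.

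In hybrid $l$, impose only the first $l$ constraints $a_i\cdot w'=e'_i$. Hybrid $k$ is our experiment, and hybrid $1$ has inputs from $D_{a,x+hz(c)}$. To compare hybrids $l-1$ and $l$, take challenge samples $(y,b)$ of dimension $n-l$ and quality $1-\eta$. For each one, draw $e'_{<l}$ and $t\sim\nu$, and form $(e'_{<l},y,b+t)$. Apply one uniform invertible matrix to all these vectors. LPN samples give hybrid $l$, and uniform samples give hybrid $l-1$.

The reduction knows $a_1$, so it can evaluate $g(a_1\cdot w)$. This proves (8). Since the assumption is non-uniform, the negligible bound is uniform in $u,c,x,h$.

*Step 3: positivity.* Take the $u_i$ uniform, and take $c$ uniform of weight $d$. Put $t_i=(Aw)_i-u_i\cdot\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. The vector $u(c)$ is uniform, so (8) gives, up to a negligible error,
$$\mathbf E\,\omega^{c\cdot t}=p^{-j}\sum_{z=0}^j\binom jz(-1)^{j-z}f(x+hz)=:p^{-j}\Delta_h^jf(x).$$
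On the other hand, $t$ is independent of $c$. For fixed $t$, the average over $c$ equals $\mathsf e_d(g(t_1),\dots,g(t_k))/\binom kd$, where $\mathsf e_d$ is the elementary symmetric polynomial.

Write $\sum_ig(t_i)=r\sqrt k$. All higher power sums have modulus at most $k$. Since $d$ is even, Newton's identities give
$$d!\,\mathsf e_d\ge k^{d/2}\Big(r^d-C_d\sum_{l<d}|r|^l\Big)\ge-C'_dk^{d/2}.$$
Hence $\Delta_h^jf(x)\ge-O(k^{-d/2})$. As $d$ was arbitrary, for every constant $C$ and all large $n$,
$$\Delta_h^{J+1}f(x)\ge-n^{-C}\qquad\text{whenever }x+(J+1)h\le\rho_1.\tag{9}$$

*Step 4: extrapolation.* Let $M=nm^{J+1}$, $h=\rho/M$ and $L=\lfloor\rho_1/h\rfloor$. For $i\le L$, Newton's interpolation formula reads
$$f(ih)=\sum_{l=0}^J\binom il\Delta_h^lf(0)+\sum_{l=0}^{i-J-1}\binom{i-1-l}J\Delta_h^{J+1}f(lh).$$
By (7), the first sum is $O\big(h^{-J}((mh)^{J+1}+p^{-n})\big)=o(1)$. By (9), each difference in the second sum is at least $-h^{J+2}$. Replacing these differences by their positive parts changes the sum by at most $h$. Call the resulting sum $R_i$, so that $f(ih)=R_i+o(1)$.

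Since $\binom{M-1-l}J\le(M/L)^J\binom{L-1-l}J$, we have $0\le R_M\le(M/L)^JR_L$. Finally, $R_L\le1+o(1)$ and $M/L\to\rho/\rho_1$. $\square$

*Proof of Theorem 3:* Let $\overline W$ be the average of the $W_b$. Their supports agree, so for some $\rho<1$ every
$$W'_b=\big(W_b-(1-\rho)\overline W\big)/\rho\tag{10}$$
is a distribution. Passing the label of an LPN sample of quality $\rho$ through $W'$ gives a sample of $Z_s$. Applying $\mathtt{Enc}$ then gives a sample of $P_s$, up to negligible error. Below, the learner and its output are stopped at their polynomial time bounds.

*Generators.* Let $\hat b(o)$ be the maximum-likelihood estimate of a uniform $b$ from $o\sim W_b$. Since $W$ is informative, $\beta:=\mathbf E\,g(\hat b(o)-b)>0$. Suppose that a learner exists, and run it with $\varepsilon=\delta=\beta/8$. Choose $J$ with $(\rho/\rho_1)^J<\beta/4$.

On inputs $w_i=(y_i,b_i)$, the circuit $\mathcal A$ converts them as above and runs the learner. It draws once from the generator and applies $\mathtt{Dec}$ to obtain $(y,o)$. If $y$ lies in the span of some $J$ of the $y_i$, it outputs $\bot$. Otherwise it outputs $(y,\hat b(o))$. Let $\mathcal A_0$ do the same, but with a uniform last coordinate. Both circuits satisfy the hypothesis of Lemma 12. Call their functions $f$ and $f_0$.

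If the last coordinate of $a$ is zero, the two circuits contribute equally. With probability at least $1/2$ it is nonzero. Then $a$ is proportional to $(s,-1)$, and the inputs are LPN samples with secret $s$. In this case $\mathcal A_0$ contributes zero. The short spans contain at most $(pm)^J$ of the $p^N$ vectors, so $\mathcal A$ contributes at least $\beta-2\varepsilon-2\delta-o(1)$. Therefore $f(\rho)-f_0(\rho)\ge\beta/4-o(1)$, contradicting Lemma 12.

*Evaluators.* Let $\zeta>0$ be the average of $\mathrm{TV}(W_b,W_{b'})$ over uniform $b,b'$. For linearly independent $s,s'$ we have $\mathrm{TV}(Z_s,Z_{s'})=\zeta$. Applying $\mathtt{Dec}$ gives
$$\mathrm{TV}(P_s,P_{s'})\ge\zeta-o(1).\tag{11}$$
Convert two independent challenge instances, and learn evaluators $Q,Q'$ from them. Let $x,x'$ be one unused converted sample from each, and put $T=\{v:Q(v)>Q'(v)\}$. If both instances are LPN, then $\mathbf 1_T(x)-\mathbf 1_T(x')$ has mean at least $\zeta-4\varepsilon-4\delta-o(1)$. If both are uniform, it has mean zero. For $\varepsilon=\delta=\zeta/16$, replacing the instances one at a time contradicts the LPN assumption. $\square$

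## Appendix E: Proofs of Theorem 1 and Corollary 4

*Proof of Theorem 1:* Gate sets of types 1–3 produce product distributions, which are learned by estimating each marginal to within $\varepsilon/n$. For type 4, the diagonal gates cancel inside the circuit and affect neither the input nor the measurement. The outputs are Clifford distributions, which are efficiently learnable at any depth with respect to both representations [1, Theorem 1].

Part (b) follows from Theorems 2 and 3. For the depth bound, pad the polynomial-size circuits with idle qubits, as in Ref. [1], until their depth is at most $n^\gamma$. Then $n=\mathrm{poly}(N)$, and the distributions carry the same channel. $\square$

*Proof of Corollary 4:* Elementary gate sets are strongly simulatable, either directly or by the Gottesman–Knill theorem. By Theorem 1, it remains to show that no other $\mathcal G$ in the statement is.

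Take the construction of Theorem 2 with its noisy detector $W$, using the first branch in the case of Lemma 8. We are given $m=CN$ challenge samples $(s_j,b_j)$, whose secret we now call $y$. Draw $o_j\sim W'_{b_j}$ using (10). Build the circuit with $N$ registers and $m$ detectors, where detector $j$ reads the form with coefficients $s_j$.

The registers and the reference act only as controls. So the marginal law $M$ of the detectors satisfies, for every $y$,
$$M(o_1,\dots,o_m)\ge2^{-O(N)}\prod_jW_{s_j\cdot y}(o_j),$$
with an implicit constant independent of $C$. Accept if $M(o_1,\dots,o_m)\ge10\prod_j\overline W(o_j)$. Polynomially many bits of precision suffice, both in the gates and in the simulation.

For uniform challenges, the $o_j$ are independent with law $\overline W$, and Markov's inequality bounds the acceptance probability by $1/10+o(1)$. For LPN challenges with $y\ne0$, the variables $\log(W_{s_j\cdot y}(o_j)/\overline W(o_j))$ are independent and bounded, with a positive constant mean. For large $C$, the test accepts with probability $1-o(1)$. This contradicts the LPN assumption. $\square$

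## Appendix F: Proof of Theorem 5

For types 1–3, it suffices to query the $n$ one-bit marginals. Otherwise, Theorem 2 gives distributions $P_s$ that carry an informative channel, and we use the Fourier argument of Ref. [16].

For a query $\phi$, put $\phi'(y,o)=\mathbf E\,\phi(\mathtt{Enc}(y,o))$. Expand $W_b=\sum_c\omega^{cb}\widehat W_c$, and let $\phi_c(y)=\sum_o\widehat W_c(o)\phi'(y,o)$, so that $|\phi_c|\le1$. Then
$$\mathbf E_{P_s}\phi=\sum_{c\in\mathbb F_p}\mathbf E_y\big[\omega^{c\,s\cdot y}\phi_c(y)\big]\pm2^{-\Omega(N)}.$$
Answer with the term $c=0$, which is independent of $s$. By Parseval's identity, the squared modulus of the remaining sum adds up to at most $p^2$ over all $s$. So the answer is valid for all but $4p^2/\tau^2$ secrets.

By (11), one hypothesis is within $\zeta/3$ of $P_s$ for at most $p$ secrets. A learner making $t$ queries therefore reaches this accuracy on a uniform secret with probability at most $(4p^2t/\tau^2+p)/p^N$. Constant success probability requires $t=2^{\Omega(N)}=2^{n^{\Omega(1)}}$. Padding gives the depth bound as before. $\square$
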